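\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vf}{v_{\rightarrow}}
\newcommand{\vb}{v_{\leftarrow}}
\newcommand{\Sf}{S_{\rightarrow}}
\newcommand{\Sback}{S_{\leftarrow}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmid}{\mathbf{m}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
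\title[Moving-Element Max-Plus Method]{A Moving-Element Max-Plus Method for Optimal Control Problems with Strongly Concave Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present a max-plus method for finite horizon deterministic control problems whose forward and backward value functions are Lipschitz and strongly concave. The reward itself may be nonconcave. Grids are replaced by one moving basis function and one moving test function per time step. We count the calls to an oracle that solves control problems over one short time step. In this model, for value functions that are also semiconvex, Akian, Gaubert and Liu gave the bound $O(C^d|\log\varepsilon|)$ in dimension $d$ and at precision $\varepsilon$. Under the additional assumption that quadratic basis functions stay nearly concave during one time step, we reduce it to $O(d^3\log d\,|\log\varepsilon|)$. If moreover the value functions are semiconvex, the optimal trajectory is interior, and the oracle returns optimal endpoints, then $O(|\log\varepsilon|)$ calls suffice, with no explicit dependence on $d$. This order is optimal for deterministic methods. The constants may be exponential in the number of time steps. They become polynomial for autonomous problems under a smoothness assumption. Finally, for time-dependent data, we show that exponentially many calls in $d$ are necessary if the assumption on the basis functions is dropped.
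\end{abstract}

\maketitle

\section{Introduction}
We study the cost of computing the value and the optimal trajectory of a deterministic control problem in finite horizon. Dynamic programming reduces this task to a Hamilton-Jacobi-Bellman (HJB) equation (see for instance \cite{FS06}). This yields the global optimum, but grid-based schemes need a number of nodes that is exponential in the dimension $d$ of the state.

Max-plus methods represent the value function as a supremum of simple functions, which are propagated by the Lax-Oleinik semigroup, see \cite{FM00}, \cite{McE07}, \cite{AGL08}. A uniform approximation of this kind still suffers from the \emph{curse of dimensionality} \cite{GMQ11}. Following their work on minimum time problems \cite{AGL23b}, Akian, Gaubert and Liu \cite{AGL23a} therefore refine the approximation only near the optimal trajectory. They assume that the forward and backward value functions are Lipschitz, semiconvex and strongly concave, and they charge one unit for each control problem solved over a short time step. Their bound for a precision $\varepsilon$ is $O(C^d/\varepsilon)$ in the preprint (Theorem~5.2), and $O(C^d|\log\varepsilon|)$ in the published version. More recently, Akian, Gaubert, Liu and Qi \cite{AGLQ26} proposed a trajectory-based max-plus method for affine dynamics, with a convergence result but no rate. Dimension-free bounds for dual dynamic programming were obtained in \cite{BGLM26}, \cite{BG26}. These require convex stage costs and involve a power of $1/\varepsilon$.

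In this paper, we remove the factor $C^d$. We keep a single basis function and a single test function at each time step, and we move their centers from one level of precision to the next. We need one assumption that is not among the formal hypotheses of \cite{AGL23a}: a quadratic basis function must remain nearly concave during one time step (Assumption~\ref{a_prop}). This is a precise form of the property invoked in \cite[Section~5]{AGL23a} to justify the oracle. It does not make the control problem concave.

Our main result, Theorem~\ref{th_main}, gives three bounds under this assumption, for Lipschitz and strongly concave value functions.
\begin{itemize}
\item With an oracle returning only values, $O(d^3\log d\,|\log\varepsilon|)$ calls suffice. State constraints may be active, and semiconvexity is not needed.
\item If the value functions are semiconvex, the optimal trajectory is interior, and the oracle also returns optimal endpoints, then $O(|\log\varepsilon|)$ calls suffice. The dimension enters only through the regularity constants.
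\item The constants in these two bounds may be exponential in the number of time steps. For autonomous problems, under a smoothness assumption that is uniform over shorter horizons, the second bound holds with a constant polynomial in all the parameters.
\end{itemize}
Theorem~\ref{th_lower} shows that the order $|\log\varepsilon|$ in the second bound is optimal for deterministic methods. It also shows that the regularity of the value functions alone cannot prevent an exponential cost in $d$. The latter examples are time-dependent, and we do not know whether autonomous ones exist.

The method can be read as an inexact proximal point iteration \cite{Roc76} for a multiple shooting formulation \cite{BP84}. Its analysis rests on an inequality of Polyak-\L{}ojasiewicz type \cite{Pol63}, Theorem~\ref{th_error}. Inequalities of this type were derived from the Bellman equation for policy gradient methods in \cite{BR24}, \cite{CHZ24}, and were used for smooth discrete time control in \cite{RSFH22}. Ours allows nonsmooth data and state constraints. It may be seen as a quantitative counterpart of the backward contact argument of \cite[Theorem~4.2]{AGLQ26}.

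\section{Control problem, value functions, optimal trajectory}
We denote by $v^*$ the value of the problem
\begin{equation}\label{problem}
\sup\Big\{\phi_0(x(0))+\int_0^T\ell(t,x(t),u(t))\,dt+\phi_T(x(T))\Big\},
\end{equation}
in which the trajectories are subject to
\begin{equation}\label{dyn}
\dot x(t)=f(t,x(t),u(t)),\qquad x(t)\in X,\quad u(t)\in U .
\end{equation}
The set $X\subset\R^d$ is compact, with Euclidean diameter $D>0$, and the data are bounded and Lipschitz. The problem is \emph{autonomous} if $f$ and $\ell$ do not depend on $t$. The forward and backward value functions are
\[
\vf(x,t)=\sup\Big\{\phi_0(x(0))+\int_0^t\ell\Big\},\qquad
\vb(x,t)=\sup\Big\{\int_t^T\ell+\phi_T(x(T))\Big\},
\]
where both suprema are taken under \eqref{dyn} and $x(t)=x$.

Concave functions are allowed to take the value $-\infty$. A function $g$ is \emph{$\mu$-strongly concave} if $g+\frac\mu2|\cdot|^2$ is concave, \emph{$\nu$-semiconcave} if $g-\frac\nu2|\cdot|^2$ is concave, and \emph{$\alpha$-semiconvex} if $-g$ is $\alpha$-semiconcave. The following part of the hypotheses of \cite{AGL23a} is in force throughout.

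\begin{assumption}\label{a_value}
The set $X$ is convex. For all $t\in[0,T]$, the functions $\vf(\cdot,t)$ and $\vb(\cdot,t)$ are finite, $L$-Lipschitz and $\mu$-strongly concave on $X$, with $\mu>0$.
\end{assumption}

Let $\delta=T/N$, $\vf^k=\vf(\cdot,k\delta)$ and $\vb^k=\vb(\cdot,k\delta)$. Let $K_k(x,y)\in\R\cup\{-\infty\}$ be the supremum of $\int\ell$ over the arcs joining $x$ at time $k\delta$ to $y$ at time $(k+1)\delta$. We replace $K_k$ by its upper semicontinuous envelope on $X^2$, so that the maxima below are attained. This does not change the supremum of $K_k$ plus a continuous function. The Lax-Oleinik operators are
\[
\Sf^kg(y)=\max_{x\in X}\{g(x)+K_k(x,y)\},\qquad
\Sback^kg(x)=\max_{y\in X}\{K_k(x,y)+g(y)\}.
\]
The dynamic programming equations $\vf^{k+1}=\Sf^k\vf^k$ and $\vb^k=\Sback^k\vb^{k+1}$ remain true for the envelope, because the value functions are continuous. As in \cite{AGL23a}, the optimal trajectory is located by means of
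\[
E_k=v^*-\vf^k-\vb^k .
\]

\begin{proposition}\label{p_opt}
The function $E_k$ vanishes at a unique point $x_k^*$, and $E_k(x)\geq\mu|x-x_k^*|^2$ on $X$. If $y$ achieves the maximum in $\Sback^k\vb^{k+1}(x)$, then $E_{k+1}(y)\leq E_k(x)$. In particular, $y=x^*_{k+1}$ when $x=x_k^*$.
\end{proposition}
\begin{proof}
By dynamic programming, $\min E_k=0$, and $-E_k$ is $2\mu$-strongly concave. This gives the first assertion. For the second one, add the relations $\vf^{k+1}(y)\geq\vf^k(x)+K_k(x,y)$ and $\vb^{k+1}(y)=\vb^k(x)-K_k(x,y)$.
\end{proof}

\begin{definition}
An \emph{$\varepsilon$-solution} consists of a number $\hat v$ and points $\hat x_0,\dots,\hat x_N$ such that $|\hat v-v^*|\leq\varepsilon$ and $\mu|\hat x_k-x_k^*|^2\leq\varepsilon$ for all $k$.
\end{definition}

\section{Short-Time Propagation of Max-Plus Elements}
The max-plus scalar product $\sprod{g}{g'}=\sup_X(g+g')$ satisfies $\sprod{\Sf^kg}{g'}=\sprod{g}{\Sback^kg'}$. We fix $c>0$, and take as basis and test functions the quadratics
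\[
w_a(x)=-\frac c2|x-a|^2,\qquad a\in\R^d .
\]
One call to the \emph{value oracle} returns one of the numbers
\begin{equation}\label{oracle}
\sprod{\phi_0}{w_b},\qquad
\sprod{w_a}{\Sback^kw_b}=\max_{x,y\in X}\{w_a(x)+K_k(x,y)+w_b(y)\},\qquad
\sprod{w_a}{\phi_T}.
\end{equation}
The middle one is an entry of the stiffness matrix of \cite{AGL08}, and is the unit of cost in \cite{AGL23a}. The \emph{endpoint oracle} also returns a maximizer, as a direct method of optimal control does. We assume that the oracles and the arithmetic are exact, and that a point of $X$ and the constants in our assumptions are known.

We call a center $a$ \emph{admissible} if $\dist(a,X)<L/c+4D$. The following assumption is in force in Sections~\ref{s_method} and~\ref{s_complexity}.

\begin{assumption}\label{a_prop}
For all $k$ and all admissible centers $a$, the functions $\Sf^kw_a$ and $\Sback^kw_a$ are $\nu$-semiconcave, where $\nu=\frac12\min(c,\mu)$.
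\end{assumption}

This is a condition on a single time step. It holds in the following usual situations.

\begin{proposition}\label{p_suff}
Each of the following conditions implies Assumption~\ref{a_prop}.
\begin{itemize}
\item[(i)] The functions $K_k(x,y)-\frac\nu2(|x|^2+|y|^2)$ are concave.
\item[(ii)] The set $U$ is convex, $f=A(t)x+B(t)u+f_0(t)$ with $\|A\|,\|B\|\leq M$, and $\ell-\frac\lambda2|x|^2+\frac\sigma2|u|^2$ is concave in $(x,u)$, where $\lambda\geq0$, $M\delta\leq\frac13$, $4\lambda\delta\leq c$ and $4\lambda M^2\delta^2\leq\sigma$.
\item[(iii)] The problem is autonomous, $U$ is compact, $f$ and $\ell$ are defined for all $x\in\R^d$, and no trajectory enters or leaves $X$. The Hamiltonian $H(x,p)=\max_u\{p\cdot f+\ell\}$ is of class $C^2$, and $\delta$ is small enough.
\end{itemize}
\end{proposition}
\begin{proof}
Partial maximization preserves concavity, which gives (i).

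In case (ii), the solutions of \eqref{dyn} on one time step form a convex set. Let $(\xi,\upsilon)$ be the difference of two of them, and let $\xi_0$ be the value of $\xi$ at either end of the step. By Gronwall's lemma, $\|\xi\|_{L^2}^2\leq4\delta(|\xi_0|^2+M^2\delta\|\upsilon\|^2_{L^2})$, so that
\[
\lambda\|\xi\|_{L^2}^2\leq c|\xi_0|^2+\sigma\|\upsilon\|_{L^2}^2 .
\]
Hence $\int\ell$, plus $w_a$ evaluated at that end, is a concave functional. Maximizing with the other end fixed, and then taking the upper semicontinuous envelope, preserves concavity.

In case (iii), the Hamiltonian flow at times $|t|\leq\delta$ tends to the identity in $C^1$ on bounded sets as $\delta\to0$. The method of characteristics thus gives a classical solution of either HJB equation near $X$, with datum $w_a$. Its Hessian tends to $-cI$, uniformly over admissible $a$. Since $X$ is invariant, the verification theorem identifies this solution on $X$ with $\Sf^kw_a$, respectively $\Sback^kw_a$.
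\end{proof}

\section{Moving-Element Max-Plus Method}\label{s_method}
At time $k\delta$ we use two elements, centered at $x_k+q_k$ and $x_k-q_k$. The point $x_k$ estimates the state, and $cq_k$ estimates the costate. Bold letters denote families indexed by $k=0,\dots,N$, with the Euclidean norm of $\R^n$, where $n=(N+1)d$. We set $Q=L/c+2D$ and
\[
\Omega=\{\bx\mid\dist(x_k,X)\leq D\ \ \forall k\},\qquad
\cQ=\{\bq\mid|q_k|\leq Q\ \ \forall k\}.
\]
The following function is evaluated by $N+2$ calls to the oracle:
\[
\cL(\bx,\bq)=\sprod{\phi_0}{w_{x_0+q_0}}+\sum_{k=0}^{N-1}\sprod{w_{x_k-q_k}}{\Sback^kw_{x_{k+1}+q_{k+1}}}+\sprod{w_{x_N-q_N}}{\phi_T}+c|\bq|^2 .
\]

To interpret it, we call \emph{broken trajectory} a pair $\pi=(\by,\by')\in X^{N+1}\times X^{N+1}$. At time $k\delta$, it arrives at $y_k$ and restarts from $y_k'$. Its jumps, midpoints and reward are
\[
\bh_\pi=\by-\by',\qquad \bmid_\pi=\frac{\by+\by'}2,\qquad
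J(\pi)=\phi_0(y_0)+\sum_{k=0}^{N-1}K_k(y_k',y_{k+1})+\phi_T(y_N').
\]
Expanding the squares, we get $\cL(\bx,\bq)=\max_\pi\Pi(\bx,\bq,\pi)$, where
\begin{equation}\label{Pi}
\Pi(\bx,\bq,\pi)=J(\pi)+c\,\bq\cdot\bh_\pi-\frac c4|\bh_\pi|^2-c|\bmid_\pi-\bx|^2 .
\end{equation}
In particular, $\cL$ is convex in $\bq$.

\begin{proposition}\label{p_smooth}
Let $(\bx,\bq)$ be within distance $D/2$ of $\Omega\times\cQ$. Then $\Pi(\bx,\bq,\cdot)$ has a unique maximizer. Denoting its jumps by $\bh=\bh(\bx,\bq)$ and its midpoints by $\bmid=\bmid(\bx,\bq)$, we have, for all $\pi$,
\begin{equation}\label{growth}
\Pi(\bx,\bq,\pi)\leq\cL(\bx,\bq)-\frac c4|\bmid_\pi-\bmid|^2-\frac c{16}|\bh_\pi-\bh|^2 .
\end{equation}
On this domain, $\nabla_\bx\cL=2c(\bmid-\bx)$, $\nabla_\bq\cL=c\bh$, and $\nabla\cL$ is $10c$-Lipschitz.
\end{proposition}
\begin{proof}
All the centers involved are admissible. Let $(\bar x,\bar y)$ be a maximizer of the middle problem of \eqref{oracle}. The function $\Sf^kw_a+w_b$ is $\frac c2$-strongly concave and is maximal at $\bar y$. So the objective at $(x,y)$ is below the maximum by at least $\frac c4|y-\bar y|^2$. In the same way, it is below the maximum by at least $\frac c4|x-\bar x|^2$, hence by at least $\frac c8(|x-\bar x|^2+|y-\bar y|^2)$. The two other problems in \eqref{oracle} are $c$-strongly concave. Summing the $N+2$ estimates and using the parallelogram identity, we obtain \eqref{growth} and uniqueness.

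The formulas for the gradient follow from Danskin's theorem. Write \eqref{growth} at two points, each time with the maximizer of the other point, and add. With $\Delta$ denoting differences, this gives
\[
\tfrac18|(2\Delta\bmid,\Delta\bh)|^2\leq(\Delta\bx,\Delta\bq)\cdot(2\Delta\bmid,\Delta\bh).
\]
So $(2\bmid,\bh)$ is $8$-Lipschitz, and the last assertion follows.
\end{proof}

Thus the endpoint oracle gives $\nabla\cL$ and $\bmid$ in $N+2$ calls. With the value oracle, finite differences give them to any prescribed accuracy from $n+1$ values of $\cL$.

For $\bx\in\Omega$, we define
\[
\Phi(\bx)=\min_{\bq\in\cQ}\cL(\bx,\bq),\qquad G(\bx)=v^*-\Phi(\bx),\qquad
\psi_\bx=\cL(\bx,\cdot)-\Phi(\bx).
\]
Let $\bar\bq$ be a minimizer, let $\bar\pi$ maximize $\Pi(\bx,\bar\bq,\cdot)$, and denote by $\bar\bh$ and $\bx^+$ the jumps and the midpoints of $\bar\pi$. The first order condition says that $\bar\bq$ minimizes $\bq\cdot\bar\bh$ over $\cQ$, that is,
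\begin{equation}\label{kkt}
\bar q_k\cdot\bar h_k=-Q|\bar h_k|\qquad\text{for all }k .
\end{equation}

\begin{proposition}\label{p_gap}
Let $\gamma=1/\mu+1/c$. For all $\bx,\bx'\in\Omega$ and $\bq\in\cQ$,
\begin{gather}
G(\bx')\leq G(\bx)-c|\bx^+-\bx|^2+c|\bx'-\bx^+|^2,\label{descent}\\
c|\bmid(\bx,\bq)-\bx^+|^2\leq4\psi_\bx(\bq),\label{inexact}\\
\gamma^{-1}\max_k|x_k-x_k^*|^2\leq G(\bx)\leq c|\bx-\bx^*|^2 .\label{sandwich}
\end{gather}
In particular, $c|\bx^+-\bx|^2\leq G(\bx)$.
\end{proposition}
\begin{proof}
By \eqref{Pi} and \eqref{kkt},
\[
\Pi(\bx',\bq,\bar\pi)\geq\Phi(\bx)+c|\bx^+-\bx|^2-c|\bx^+-\bx'|^2 .
\]
This implies \eqref{descent}. For $\bx'=\bx$, combined with \eqref{growth}, it implies \eqref{inexact}. The choice $\pi=(\bx^*,\bx^*)$ in \eqref{Pi} gives the upper bound in \eqref{sandwich}.

The dynamic programming equations and the Lipschitz bounds give, for each $k$,
\[
J(\bar\pi)-L\sum_{i\neq k}|\bar h_i|\leq\vf^k(\bar y_k)+\vb^k(\bar y_k')\leq v^*-E_k(x_k^+)+L|\bar h_k| .
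\]
Since $cQ\geq L$, it follows from \eqref{Pi} and \eqref{kkt} that
\[
G(\bx)\geq\mu|x_k^+-x_k^*|^2+c|x_k^+-x_k|^2\geq\gamma^{-1}|x_k-x_k^*|^2 .
\]
The last assertion is \eqref{descent} with $\bx'=\bx^+$, since $G\geq0$.
\end{proof}

The method takes a point $\bx^0\in\Omega$ and two parameters $\eta_0>0$ and $\theta\geq1$. Level $j$ has a tolerance $\eta_j$ and consists of two steps.

\emph{Step 1. Costate update.} By convex minimization, find $\bq^j\in\cQ$ such that
\begin{equation}\label{step1}
\psi_{\bx^j}(\bq^j)\leq\eta_j/(32\theta).
\end{equation}

\emph{Step 2. State update.} Move the states to the midpoints, up to a small error: choose $\bx^{j+1}\in\Omega$ such that
\begin{equation}\label{step2}
c|\bx^{j+1}-\bmid(\bx^j,\bq^j)|^2\leq\eta_j/(8\theta).
\end{equation}

\begin{algorithm}[htbp]
\caption{Moving-Element Max-Plus Method}\label{algo}
\begin{algorithmic}[1]
\For{$j=0,1,2,\dots$}
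\State Compute $\bq^j$ satisfying \eqref{step1}.
\If{$\mu\gamma\eta_j\leq\varepsilon$}
\State \Return $\cL(\bx^j,\bq^j)$ and $\bx^j$.
\EndIf
\State Compute $\bx^{j+1}$ satisfying \eqref{step2}.
\State Set $\eta_{j+1}=(1-\frac1{2\theta})\eta_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_conv}
Suppose that $G(\bx^0)\leq\eta_0$ and that
\begin{equation}\label{PL}
G(\bx)\leq\theta c|\bx^+-\bx|^2\qquad\text{for all $\bx\in\Omega$ such that }G(\bx)\leq\eta_0 .
\end{equation}
Then $G(\bx^j)\leq\eta_j$ and $c|\bx^{j+1}-\bx^j|^2\leq3\eta_j$ for all $j$. Algorithm~\ref{algo} returns an $\varepsilon$-solution after $O(\theta\log(2+\mu\gamma\eta_0/\varepsilon))$ levels.
\end{theorem}
\begin{proof}
By \eqref{inexact}, \eqref{step1} and \eqref{step2}, we have $c|\bx^{j+1}-(\bx^j)^+|^2\leq\eta_j/(2\theta)$. If $G(\bx^j)\leq\eta_j$, then \eqref{descent} and \eqref{PL} give
\[
G(\bx^{j+1})\leq(1-1/\theta)\eta_j+\eta_j/(2\theta)=\eta_{j+1}.
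\]
Moreover, $c|\bx^{j+1}-\bx^j|^2\leq\eta_j/\theta+2G(\bx^j)\leq3\eta_j$. Finally, $|\cL(\bx^j,\bq^j)-v^*|\leq\eta_j$ and $\mu\gamma\geq1$, so \eqref{sandwich} shows that the output is an $\varepsilon$-solution.
\end{proof}

\section{Error Bound and Computational Complexity}\label{s_complexity}
We now establish \eqref{PL}, and then show that the cost of Step~1 does not grow with the level. The first point is the central one: although the problem is not concave, the length of a step controls the distance to the global optimum.

\begin{theorem}\label{th_error}
Make Assumptions~\ref{a_value} and~\ref{a_prop}, and set
\begin{equation}\label{Theta}
\omega=1+8c/\mu,\qquad\Theta=4(N+1)\,\omega^{N+1}.
\end{equation}
Then $G(\bx)\leq\Theta c|\bx^+-\bx|^2$ for all $\bx\in\Omega$.
\end{theorem}
\begin{proof}
We omit the bars on $\bar\bq$, $\bar\bh$ and $\bar\pi=(\by,\by')$, and we put $r_k=x_k^+-x_k$. Define
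\[
W_k=w_{x_k+q_k}+\tfrac c2|q_k|^2,\qquad Z_k=w_{x_k-q_k}+\tfrac c2|q_k|^2,\qquad
g_0=\phi_0,\qquad g_{k+1}=\Sf^kZ_k .
\]
Then $W_k+Z_k=-c|\cdot-x_k|^2$, the point $y_k$ maximizes $g_k+W_k$, and
\[
\Phi(\bx)=\sum_{k=0}^N\sprod{g_k}{W_k}+\sprod{Z_N}{\vb^N}.
\]
We introduce the nonnegative numbers
\[
\Gamma_k=\sprod{g_k}{\vb^k}-(g_k+\vb^k)(y_k),\qquad
\kappa_k=\sprod{Z_k}{\vb^k}-(Z_k+\vb^k)(y_k),
\]
and $e_k=\kappa_k+c|y_k-x_k|^2$. Since $\sprod{g_0}{\vb^0}=v^*$ and $\sprod{g_{k+1}}{\vb^{k+1}}=\sprod{Z_k}{\vb^k}$, a telescoping sum gives
\begin{equation}\label{telescope}
\begin{aligned}
G(\bx)&=\sum_{k=0}^N\big(\sprod{g_k}{\vb^k}-\sprod{g_k}{W_k}-\sprod{Z_k}{\vb^k}\big)\\
&=\sum_{k=0}^N\big(\Gamma_k-\kappa_k+c|y_k-x_k|^2\big)\leq\sum_{k=0}^N(\Gamma_k+e_k).
\end{aligned}
\end{equation}

Let us first bound $\Gamma_k$ in terms of $e_k$. Put $\chi=g_k+\vb^k$, so that $\chi=(g_k+W_k)+(Z_k+\vb^k)+c|\cdot-x_k|^2$. For all $z\in X$, we obtain
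\[
\chi(z)-\chi(y_k)\leq\kappa_k+c|z-x_k|^2-c|y_k-x_k|^2\leq e_k+2c|z-y_k|^2 .
\]
By the two assumptions, $\chi$ is $\frac\mu2$-strongly concave. Let $\xi$ be its maximizer, and take $z=y_k+t(\xi-y_k)$ with $t=1/\omega$. Then
\[
t\Gamma_k+\frac\mu4t(1-t)|\xi-y_k|^2\leq e_k+2ct^2|\xi-y_k|^2 .
\]
The two quadratic terms are equal, and therefore
\begin{equation}\label{first}
\Gamma_k\leq\omega e_k .
\end{equation}

We next bound $e_k$ in terms of $\Gamma_{k+1}$. For $k<N$, the optimality of $(y_k',y_{k+1})$ yields
\[
(Z_k+\vb^k)(y_k')\geq Z_k(y_k')+K_k(y_k',y_{k+1})+\vb^{k+1}(y_{k+1})=(g_{k+1}+\vb^{k+1})(y_{k+1}).
\]
Hence $\sprod{Z_k}{\vb^k}-(Z_k+\vb^k)(y_k')\leq\Gamma_{k+1}$. This also holds for $k=N$, with $\Gamma_{N+1}=0$, because $y_N'$ maximizes $Z_N+\phi_T$. Using \eqref{kkt}, we compute
\[
Z_k(y_k')-Z_k(y_k)=-cQ|h_k|+c\,h_k\cdot r_k,\qquad
|y_k-x_k|^2=|r_k|^2+h_k\cdot r_k+\tfrac14|h_k|^2 .
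\]
Now $\vb^k$ is $L$-Lipschitz, $2h_k\cdot r_k\leq|h_k|^2+|r_k|^2$ and $|h_k|\leq D$. So
\begin{equation}\label{second}
e_k\leq\Gamma_{k+1}+2c|r_k|^2+\big(L-cQ+\tfrac54cD\big)|h_k|\leq\Gamma_{k+1}+2c|r_k|^2 .
\end{equation}

By backward induction, \eqref{first} and \eqref{second} imply
\[
e_k\leq2c\sum_{i\geq k}\omega^{i-k}|r_i|^2\leq2\omega^Nc|\bx^+-\bx|^2 .
\]
We conclude from \eqref{telescope}, since $\Gamma_k+e_k\leq2\omega e_k$.
\end{proof}

When state constraints are active, the minimizers of $\psi_\bx$ need not be unique, and the sets
\[
\Sigma_\bx(s)=\{\bq\in\cQ\mid\psi_\bx(\bq)\leq s\},\qquad s>0,
\]
may be very elongated. We shall therefore pass their shape from one level to the next. By convexity, for every minimizer $\bar\bq$ and every $\lambda\geq1$,
\begin{equation}\label{dilate}
\Sigma_\bx(\lambda s)\subset\bar\bq+\lambda(\Sigma_\bx(s)-\bar\bq),\qquad
\vol\Sigma_\bx(\lambda s)\leq\lambda^n\vol\Sigma_\bx(s).
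\end{equation}
The next result shows that this shape changes little when $\bx$ moves.

\begin{proposition}\label{p_compare}
For all $\bx,\bx'\in\Omega$, we have $\psi_\bx\leq2\psi_{\bx'}+3G(\bx)+34c|\bx-\bx'|^2$ on $\cQ$.
\end{proposition}
\begin{proof}
Let $\bq\in\cQ$ and $\bmid=\bmid(\bx,\bq)$. Inserting the maximizer at $(\bx,\bq)$ in $\Pi(\bx',\bq,\cdot)$, we get
\[
\cL(\bx,\bq)-\cL(\bx',\bq)\leq c|\bmid-\bx'|^2-c|\bmid-\bx|^2\leq\frac c{16}|\bmid-\bx|^2+17c|\bx-\bx'|^2 .
\]
By Proposition~\ref{p_gap}, $c|\bmid-\bx|^2\leq8\psi_\bx(\bq)+2G(\bx)$ and $\Phi(\bx')-\Phi(\bx)\leq G(\bx)$. The result follows.
\end{proof}

To record the shape, we use the rounding technique of the shallow-cut ellipsoid method \cite[Section~3.3]{GLS88}. For an ellipsoid $\cE\subset\R^n$, $n\geq2$, let $t\cE$ be its dilation by a factor $t$ about its center. We need the following fact from that reference. If the boundary of a half-space meets $\frac1{2n}\cE$, then the part of $\cE$ in this half-space lies in an ellipsoid of volume at most $e^{-1/(20n)}\vol\cE$, which is computed in $O(n^2)$ operations.

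\begin{proposition}\label{p_ell}
Let $\bx\in\Omega$ and $s>0$, and let an ellipsoid $\cE\supset\Sigma_\bx(s)$ be given. Using
\[
O\big(n+n^2\log(\vol\cE/\vol\Sigma_\bx(s))\big)
\]
values of $\cL$, one can compute an ellipsoid that contains $\Sigma_\bx(s)$, has its center in $\Sigma_\bx(4n^{3/2}s)$, and has volume at most $(12n^3)^n\vol\Sigma_\bx(s)$.
\end{proposition}
\begin{proof}
We drop the index $\bx$. Write $\cE=\{\zeta+Bz\mid|z|\leq1\}$, and consider the $2n$ test points $\zeta\pm B_i/(2n)$, where the $B_i$ are the columns of $B$.

If a test point is outside $\cQ$, then an explicit hyperplane through it bounds a half-space containing $\cQ$. Otherwise $\zeta\in\cQ$. Suppose then that a test point $\zeta'$ satisfies $\psi(\zeta')>\psi(\zeta)+2s$, which can be checked from the values of $\cL$. By convexity, $\nabla\psi(\zeta')\cdot(\bq-\zeta')<-s$ on $\Sigma(s)$. A finite difference approximation $p$ of this gradient, with error at most $s/\diam\cQ$, thus satisfies $p\cdot(\bq-\zeta')<0$ on $\Sigma(s)$. In both cases, we cut $\cE$ and start again. Each round uses $O(n)$ values, and the decrease of the volume bounds the number of rounds.

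When no cut applies, we return $\cE$. Put $r=2n^{3/2}$. The convex hull of the test points contains $r^{-1}\cE$, so this set lies in $\cQ$, and $\psi\leq\psi(\zeta)+2s$ on it. A minimizer $\bar\bq$ belongs to $\cE$, hence $\zeta''=\zeta-(\bar\bq-\zeta)/r\in r^{-1}\cE$. Since $(1+r)\zeta=\bar\bq+r\zeta''$, convexity gives $\psi(\zeta)\leq2rs$. Therefore $r^{-1}\cE\subset\Sigma(3rs)$, and \eqref{dilate} gives the bound on the volume.
\end{proof}

Away from the boundary of $X$, the semiconvexity assumed in \cite{AGL23a} allows us to replace ellipsoids by gradient steps.

\begin{assumption}\label{a_int}
The functions $\vf^k$ and $\vb^k$ are $\alpha$-semiconvex, and $X$ contains the ball of center $x_k^*$ and radius $\rho>0$, for all $k$.
\end{assumption}

The value functions are then differentiable at $x_k^*$, and we put $q_k^*=\nabla\vb^k(x_k^*)/c$, so that $|q_k^*|\leq L/c$. We call a quantity \emph{polynomial} if it is bounded by a universal polynomial in $N$, $c$, $1/c$, $1/\mu$, $\alpha$, $L$, $D$ and $1/\rho$. The dimension is not in this list.

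\begin{proposition}\label{p_dual}
Under Assumption~\ref{a_int}, there is a polynomial constant $C_1\geq1/c$ such that, for all $\bx\in\Omega$ and $\bq\in\cQ$,
\[
|\bx-\bx^*|^2+|\bq-\bq^*|^2\leq C_1\big(G(\bx)+\psi_\bx(\bq)\big).
\]
\end{proposition}
\begin{proof}
Fix $k$ and a vector $z$ with $|z|\leq\rho$. Let $\pi$ follow $\bx^*$ up to time $k\delta$, restart from $x_k^*+z$, and then continue optimally without jumps. Its reward is
\[
J(\pi)=\vf^k(x_k^*)+\vb^k(x_k^*+z)\geq v^*+c\,q_k^*\cdot z-\frac\alpha2|z|^2 .
\]
As $\nabla E_k(x_k^*)=0$, we have $E_k(x_k^*+z)\leq\alpha|z|^2$. Proposition~\ref{p_opt} and the inequality $\alpha\geq\mu$ then show that $|\bmid_\pi-\bx^*|^2\leq(N+1)(\alpha/\mu)|z|^2$. Hence, by \eqref{Pi},
\[
\psi_\bx(\bq)\geq\cL(\bx,\bq)-v^*\geq c(q_k^*-q_k)\cdot z-C_2|z|^2-2c|\bx-\bx^*|^2,
\]
where $C_2=\alpha/2+c/4+2c(N+1)\alpha/\mu$. We choose $z=t(q_k^*-q_k)$ with $t=\min(\frac c{2C_2},\frac\rho{2Q})$, and get
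\[
\frac{ct}2|q_k-q_k^*|^2\leq\psi_\bx(\bq)+2c|\bx-\bx^*|^2 .
\]
It remains to sum over $k$, and to note that $|\bx-\bx^*|^2\leq(N+1)\gamma G(\bx)$ by \eqref{sandwich}.
\end{proof}

Finally, we avoid the factor $\omega^{N+1}$ by a continuation in the horizon (see \cite{AG90} for continuation methods). For autonomous data and $0\leq\tau\leq T$, let $(P_\tau)$ be problem \eqref{problem} with horizon $\tau$, divided into $N$ steps of length $\tau/N\leq\delta$. Its value functions are $\vf(\cdot,t)$ and $\vb(\cdot,T-\tau+t)$, so it inherits Assumption~\ref{a_value}. As in \cite{AGL23a}, the oracle may be called with these shorter steps.

\begin{assumption}\label{a_smooth}
The problem is autonomous, and all the problems $(P_\tau)$ satisfy Assumptions~\ref{a_prop} and~\ref{a_int} with the same constants. For each of them, the $N+2$ oracle values in $\cL$, as functions of their centers, have $\Lambda$-Lipschitz Hessians as long as each center $x_k\pm q_k$ is within distance $\rho$ of $x_k^*\pm q_k^*$.
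\end{assumption}

The last condition says that the endpoints of short optimal arcs depend on the centers in a $C^{1,1}$ way, near the optimal trajectory.

\begin{proposition}\label{p_local}
Under Assumption~\ref{a_smooth}, every problem $(P_\tau)$ satisfies \eqref{PL} with $\theta$ and $\eta_0$ equal to
\[
\theta_*=4cC_1,\qquad\eta_*=\min\Big(\frac{\rho^2}{4C_1},\frac4{\Lambda^2C_1^3}\Big).
\]
\end{proposition}
\begin{proof}
Let $\zeta^*=(\bx^*,\bq^*)$. The map $(\bx,\bq)\mapsto(\bx+\bq,\bx-\bq)$ is $\sqrt2$ times an isometry, and each center occurs in only one oracle value. So the Hessian of $\cL$ is $3\Lambda$-Lipschitz within distance $\rho/2$ of $\zeta^*$.

Suppose that $G=G(\bx)\leq\eta_*$, and let $\zeta=(\bx,\bar\bq)$. By Proposition~\ref{p_dual}, $|\zeta-\zeta^*|^2\leq C_1G\leq\rho^2/4$. Since $\rho\leq D$, the point $\bar\bq$ is interior to $\cQ$, and $\nabla\cL(\zeta)=(2c(\bx^+-\bx),0)$. For $\bx=\bx^*$ we have $G=0$, $\zeta=\zeta^*$ and $\bx^+=\bx$. Thus $\cL(\zeta^*)=v^*$ and $\nabla\cL(\zeta^*)=0$. The trapezoidal rule on the segment $[\zeta,\zeta^*]$ now gives
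\[
G\leq\tfrac12\nabla\cL(\zeta)\cdot(\zeta^*-\zeta)+\tfrac\Lambda4|\zeta-\zeta^*|^3\leq c|\bx^+-\bx|\sqrt{C_1G}+\tfrac12G .
\]
Hence $G\leq4c^2C_1|\bx^+-\bx|^2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th_main}
Make Assumptions~\ref{a_value} and~\ref{a_prop}. Let $n=(N+1)d$, let $\Theta$ be given by \eqref{Theta}, and let $\eta_0=2(N+1)(LD+2cD^2)$. An $\varepsilon$-solution can be computed at the following costs, with $O(d)$ arithmetic operations per call on average.
\begin{itemize}
\item[(i)] The number of calls to the value oracle is
\[
O\Big(N\Theta\,n^3\log(n\Theta)\,\log\big(2+(1+\mu/c)\eta_0/\varepsilon\big)\Big),
\]
with an absolute implied constant. When the other parameters are fixed, this is $O(d^3\log d\,|\log\varepsilon|)$.
\item[(ii)] Under Assumption~\ref{a_int}, the number of calls to the endpoint oracle is at most $P\Theta^2\log(2+1/\varepsilon)$, where $P$ is a universal polynomial in $N$, $c$, $1/c$, $1/\mu$, $\alpha$, $L$, $D$ and $1/\rho$.
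\item[(iii)] Under Assumption~\ref{a_smooth}, the number of calls to the endpoint oracle is at most $P'\log(2+1/\varepsilon)$, where $P'$ is a universal polynomial in the same quantities and in $\Lambda$, $T$, $\|f\|_\infty$ and $\|\ell\|_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i) and (ii), we run Algorithm~\ref{algo} with $\theta=\Theta$, from any $\bx^0\in X^{N+1}$. Note that $\eta_0=2(N+1)cQD$. We have $G(\bx^0)\leq\eta_0$ by \eqref{sandwich}, and $\psi_{\bx^0}\leq\eta_0$ on $\cQ$ because $|\nabla_{q_k}\cL|\leq cD$. By Theorems~\ref{th_conv} and~\ref{th_error}, it suffices to bound the cost of one level. We shall use that $\eta_j\leq2\eta_{j+1}$.

(i) Write $\psi_j,\Sigma_j$ for $\psi_{\bx^j},\Sigma_{\bx^j}$, and put
\[
s_j=\frac{\eta_j}{128\,\Theta n^{3/2}},\qquad\lambda=\frac{214\,\eta_j}{s_j}=O(\Theta n^{3/2}).
\]
At level $j$ we apply Proposition~\ref{p_ell} with $s=s_j$. The center $\bq^j$ of the resulting ellipsoid $\cE_j$ satisfies \eqref{step1}.

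At level $0$, we start from the ball of radius $Q\sqrt{N+1}$ about the origin. The set $\cQ=\Sigma_0(\eta_0)$ contains the ball of radius $Q$. So, by \eqref{dilate}, the ratio of volumes in Proposition~\ref{p_ell} is $(n\Theta)^{O(n)}$.

At level $j+1$, we start from $2\lambda\cE_j$. By Proposition~\ref{p_compare} and Theorem~\ref{th_conv},
\[
\psi_j\leq2\psi_{j+1}+105\eta_j,\qquad\psi_{j+1}\leq2\psi_j+105\eta_j .
\]
Since $107\eta_j\leq\lambda s_{j+1}\leq\lambda s_j$, we deduce with \eqref{dilate} that
\[
\Sigma_{j+1}(s_{j+1})\subset\Sigma_j(\lambda s_j)\subset2\lambda\cE_j,\qquad
\Sigma_j(s_j)\subset\Sigma_{j+1}(\lambda s_{j+1}).
\]
So the starting ellipsoid is valid, and
\[
\vol(2\lambda\cE_j)\leq(24\lambda n^3)^n\vol\Sigma_j(s_j)\leq(24\lambda^2n^3)^n\vol\Sigma_{j+1}(s_{j+1}).
\]
At every level, Step~1 thus uses $O(n^3\log(n\Theta))$ values of $\cL$, and Step~2 uses $n+1$ more. Each value costs $N+2$ calls.

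(ii) We take $\bx^{j+1}=\bmid(\bx^j,\bq^j)$. Step~1 is done by projected gradient steps of size $1/(10c)$ on $\cQ$, starting from $\bq^{j-1}$, with $\bq^{-1}=0$. If the starting point is within distance $R$ of a minimizer, the error after $p$ steps is at most $5cR^2/p$, by \cite[Theorem~3.1]{BT09}. Proposition~\ref{p_dual} gives $|\bq^{j-1}-\bq^*|^2\leq4C_1\eta_j$. It also gives $|\bar\bq-\bq^*|^2\leq C_1\eta_j$ for every minimizer $\bar\bq$ of $\psi_{\bx^j}$. Hence $R^2\leq9C_1\eta_j$, and $\lceil1440\,cC_1\theta\rceil$ steps ensure \eqref{step1}. Each step costs $N+2$ calls.

(iii) Let $M_0=\|\ell\|_\infty+L\|f\|_\infty$. By dynamic programming, $\vf$ and $\vb$ are $M_0$-Lipschitz in time. The optimal state $x_k^*(\tau)$ of $(P_\tau)$ maximizes
\[
\vf(\cdot,k\tau/N)+\vb(\cdot,T-(N-k)\tau/N),
\]
which is $2\mu$-strongly concave in space and $M_0$-Lipschitz in $\tau$. Adding the growth inequalities at two horizons, we get $\mu|x_k^*(\tau)-x_k^*(\tau')|^2\leq M_0|\tau-\tau'|$. We take equally spaced horizons $0=\tau_0<\dots<\tau_m=T$, with $m=1+\lfloor4c(N+1)M_0T/(\mu\eta_*)\rfloor$. Then
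\[
c|\bx^*(\tau_{i+1})-\bx^*(\tau_i)|^2\leq\eta_*/4 .
\]

For $i=0,\dots,m-1$, we compute a point $\bx\in X^{N+1}$ such that $c|\bx-\bx^*(\tau_i)|^2\leq\eta_*/4$. For $i=0$, all the $x_k^*(0)$ are equal to the maximizer of $\phi_0+\phi_T$. It is approximated by the method of (ii) with $N=0$, whose analysis is unchanged and for which $\Theta=4\omega$.

Given such a point for $\tau_i$, \eqref{sandwich} shows that $G(\bx)\leq\eta_*$ for the problem $(P_{\tau_{i+1}})$. By Proposition~\ref{p_local}, Theorem~\ref{th_conv} applies to this problem with $\bx^0=\bx$ and the parameters $\theta_*,\eta_*$. We perform the levels as in (ii), except that at the first one we use the bound $R^2\leq(N+1)Q^2$. The last run stops at precision $\varepsilon$, and the previous ones at precision $\mu\eta_*/(4c(N+1))$. Since $m$, $\theta_*$ and $1/\eta_*$ are polynomial in the listed quantities, the bound follows.

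In all cases, a value or a gradient of $\cL$ takes $O(n)$ operations besides the calls, and each update of an ellipsoid can be charged to a round of $O(n)$ values. This gives the count of arithmetic operations.
\end{proof}

\section{An Example and Two Lower Bounds}
We first check that our assumptions allow nonconcave problems. Take $X=[-5,5]^d$, $U=[-11,11]^d$, $f=u$, and
\[
\phi_0=\phi_T=W,\qquad W(x)=-\sum_{i=1}^d(x_i^2+\cos x_i),\qquad
\ell=-\tfrac12|u|^2-\tfrac12|\nabla W(x)|^2 .
\]
We have $\ell\pm\nabla W\cdot u=-\frac12|u\mp\nabla W|^2$, and the forward flow of $\nabla W$ preserves $X$. So both value functions are equal to $W$, and Assumptions~\ref{a_value} and~\ref{a_int} hold with $\mu=1$ and $\alpha=3$. Proposition~\ref{p_suff}(ii) applies with $\lambda=11$ and $\sigma=M=1$, for a time step independent of $d$ and $T$. Yet the reward of a constant trajectory has second derivative $(3\pi-3)T-4$ in $x_i$ at $x_i=3\pi/2$, which is positive for $T\geq1$.

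The next result shows the limits of Theorem~\ref{th_main}. Its first part is a resisting oracle argument in the manner of \cite{NY83}. The second part hides a direction among nearly orthogonal ones, a device used for planning problems in \cite{WAS21}.

\begin{theorem}\label{th_lower}
For every $c>0$, there is $\delta_0>0$ such that the following holds for $T=1$, $\delta\leq\delta_0$, and deterministic algorithms calling the endpoint oracle at arbitrary centers.
\begin{itemize}
\item[(i)] There is a family of autonomous problems in dimension one, satisfying Assumptions~\ref{a_value}, \ref{a_prop} and~\ref{a_int}, on which computing an $\varepsilon$-solution takes at least a constant times $|\log\varepsilon|$ calls in the worst case, as $\varepsilon\to0$.
\item[(ii)] There is $C>1$ such that, for all large $d$, computing a $\frac1{100}$-solution takes at least $C^d$ calls in the worst case on a family of time-dependent problems satisfying Assumptions~\ref{a_value} and~\ref{a_int}.
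\end{itemize}
In both families, $\mu,\alpha,L,D,\rho$ and the bounds and Lipschitz constants of the data are absolute constants.
\end{theorem}
\begin{proof}[Proof of {\rm(i)}]
Take $X=[-1,1]$, $f=0$, $\phi_0=\phi_T=-x^2/8$ and $\ell=W+x^2/4$, so that the total reward is $W$. The assumptions hold whenever $-\frac32\leq W''\leq-\frac12$ and $W$ is maximal in $[-\frac12,\frac12]$.

Let $\vartheta$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Choose $0<\beta\leq\frac14$ such that $\beta|(x\vartheta(x))''|\leq\frac12$. We build a binary tree of pairs $(W,I)$, with root $(-x^2/2,X)$. At each node, $W+(x-m)^2/2$ is constant on $I=[m-r,m+r]$. The two children are
\[
W_\pm=W\pm\beta r(x-m)\,\vartheta\big((x-m)/r\big),
\]
with the intervals $I_\pm$ of center $m\pm\beta r$ and radius $\beta r/2$. All these functions meet the conditions above. The descendants of $W$ coincide with $W$ outside $I$, and $|W_\pm'-W'|\leq r$.

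Calls involving $\phi_0$ or $\phi_T$ carry no information. Any other call maximizes $w_a+w_b+\delta\ell$. The maximizer for the current $W$ is at distance at least $\beta r/2$ from one of the intervals $I_\pm$. It moves by at most $\delta r/(2c)$ when we pass to the corresponding child. So, if $\delta<\beta c$, the maximizer for this child lies outside its interval. By strict concavity, all the descendants of this child give the same answer. After $p$ calls, there remain two problems that are consistent with all the answers, and whose optimal states are $2\beta(\beta/2)^p$ apart.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
We shall fix a large absolute constant $M\geq16$, and then a small absolute constant $\beta\leq\frac1{12}$. Let $X$ be the unit ball, $U$ the ball of radius $2M+1$, and $f=u$. Hoeffding's inequality for random sign vectors provides a set $Z$ of $\lfloor\exp(\beta^4d/256)\rfloor$ unit vectors whose pairwise scalar products are at most $\beta^2/8$ in absolute value. We construct one problem for each $e\in Z$, and write $\xi=x\cdot e$ and $s=1-t$.

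\emph{Step 1. The value functions.} Let $\sigma(t)=t(2-t)$ and $\xi^*(t)=\frac12+st-\beta$, and define
\[
V^e(t,x)=-\tfrac12|x|^2+\tfrac14(\xi+\sigma(t)-\beta)_+^2-\kappa(t),\qquad F(t,x)=V^e(t,x)+V^e(s,x).
\]
Here $\kappa(t)=\kappa(1-t)$ is the polynomial for which $F(t,\xi^*e)=0$. The function $V^e(t,\cdot)$ is $2$-Lipschitz, $\frac12$-strongly concave and $1$-semiconvex. Since $\sigma(t)+\sigma(s)=1+2st$, we have
\begin{equation}\label{Fquad}
F(t,x)=-|x-\xi e|^2-\tfrac12(\xi-\xi^*)^2\qquad\text{if }\xi\geq\beta .
\end{equation}
Along a trajectory with velocity $u$, the derivatives of $V^e(t,x)$ and of $-V^e(1-t,x)$ are
\begin{align*}
A^e&=-x\cdot u+\tfrac12(\xi+\sigma(t)-\beta)_+(2s+u\cdot e)-\kappa'(t),\\
B^e&=x\cdot u+\tfrac12(\xi+\sigma(s)-\beta)_+(2t-u\cdot e)-\kappa'(s).
\end{align*}

\emph{Step 2. A feedback.} Let $u=M(\xi^*e-x)+(s-t)e$. This control belongs to $U$ and points inward on $\partial X$. We claim that, at this control,
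\begin{equation}\label{claim}
B^e\leq A^e,\qquad\text{and}\qquad B^e\leq\min(A^{e'},B^{e'})\quad\text{if }e'\neq e\text{ and }|\xi|,|\xi'|\leq2\beta,
\end{equation}
where $\xi'=x\cdot e'$. First,
\[
A^e-B^e=\big(\partial_tF+(s-t)\,e\cdot\nabla F\big)+M(\xi^*e-x)\cdot\nabla F .
\]
The last term is at least $M|x-\xi^*e|^2$, by strong concavity. The first term vanishes if $\xi\geq\beta$, by \eqref{Fquad}. If $\xi<\beta$, it is bounded by an absolute constant, whereas $|x-\xi^*e|\geq\frac14$. So $B^e\leq A^e$ when $M$ is large enough, and we fix such an $M$.

Now let $e'\neq e$ and $|\xi|,|\xi'|\leq2\beta$. Then $u\cdot e\geq3$, $u\cdot e'=O(\beta)$ and $x\cdot u\leq O(\beta)$. We have
\[
2(B^{e'}-B^e)=(\xi'+\sigma(s)-\beta)_+(2t-u\cdot e')+(\xi+\sigma(s)-\beta)_+(u\cdot e-2t).
\]
If $t\geq\frac12$ and $\beta$ is small, both terms are nonnegative. If $t\leq\frac12$, the first one is at least $-O(\beta)$, and the second one is at least $1$. Next, the definition of $F$ and \eqref{Fquad} give
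\[
s\sigma(t)-t\sigma(s)-\kappa'(t)+\kappa'(s)=\partial_tF(t,\beta e)=(\tfrac12+st)(1-2s)+O(\beta).
\]
Since $\sigma(s)\geq s$ and $0\leq st\leq\frac14$, it follows that
\[
A^{e'}-B^e\geq(\tfrac12+st)(1-2s)+\tfrac12\sigma(s)\,u\cdot e-O(\beta)\geq\tfrac12-O(\beta).
\]
This proves \eqref{claim} when $\beta$ is small enough.

\emph{Step 3. The data.} Let $R$ be an absolute bound on $|A^e|$ and $|B^e|$ over $[0,1]\times X\times U$, and let $\chi_e(x)=2R\min\big(1,(|\xi|/\beta-1)_+\big)$. We define
\[
\ell^0=\min_{e\in Z}\big(\min(A^e,B^e)+\chi_e\big),\qquad
\ell^e=\min\big(A^e,B^e,\ell^0+\chi_e\big).
\]
Problem $e$ has running reward $\ell^e$, and $\phi_0=\phi_T=V^e(0,\cdot)$. These data have absolute bounds and Lipschitz constants.

We have $\ell^e\leq B^e$, with equality at the feedback of Step~2. Indeed, the terms not covered by \eqref{claim} contain $\chi_e=2R$ or $\chi_{e'}=2R$. Integrating along trajectories, we get $\vb(x,t)=V^e(1-t,x)$. The substitution $(t,u)\mapsto(1-t,-u)$ exchanges $A^e$ and $B^e$ and preserves $\ell^e$, so $\vf(x,t)=V^e(t,x)$. The optimal trajectory is therefore $\xi^*(t)e$, and the assumptions hold with $\mu=\frac12$, $\alpha=1$ and $\rho=\frac14$.

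On the slab $|x\cdot e|\leq\beta$, the data coincide with those of a reference problem that does not depend on $e$. It has running reward $\ell^0$, and $\phi_0=\phi_T=-\frac12|x|^2-\kappa(0)$.

\emph{Step 4. The calls.} Consider a call to the middle problem of \eqref{oracle}. Let $(x^\circ,y^\circ)$ maximize $w_a(x)+w_b(y)$ over the convex set of pairs in $X^2$ such that $|x-y|\leq(2M+1)\delta$. All the running rewards are bounded by $3R$. So, in each of our problems, every maximizer satisfies $\frac c2|y-y^\circ|^2\leq6R\delta$. If $\delta_0$ is small enough, the arcs ending at such points stay within distance $\beta/4$ of $y^\circ$.

Hence, if $|y^\circ\cdot e|\leq\beta/2$, problem $e$ and the reference problem have the same value and the same maximizers. We let the oracle break ties lexicographically. For a call involving $\phi_0$ or $\phi_T$, the same conclusion holds by strict concavity, with $y^\circ$ the maximizer in the reference problem.

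Suppose that $m$ vectors of $Z$ satisfy $|y^\circ\cdot e|>\beta/2$. Summing them with suitable signs, we get $m^2\beta^2/4\leq m+m^2\beta^2/8$, so $m\leq8/\beta^2$. An algorithm making at most $p$ calls therefore receives the answers of the reference problem, and returns the same output, for all but $8p/\beta^2$ vectors $e$. The points $\xi^*(0)e$ are more than $\frac12$ apart, so this output is a $\frac1{100}$-solution for at most one of them. Thus $p\geq\beta^2(|Z|-1)/8$.
\end{proof}

\section{Conclusion}
For Lipschitz and strongly concave value functions, two moving max-plus elements per time step are enough to find the global optimum, provided that they stay nearly concave during one step. The factor $C^d$ of grid refinement then becomes a polynomial in $d$. It disappears for semiconvex value functions and an interior optimal trajectory, when the oracle returns endpoints. These results concern an exact oracle model, and we have not tested the method numerically. Two questions remain open: whether Assumption~\ref{a_prop} can be dropped for autonomous problems, and whether the factor $\omega^{N+1}$ can be avoided without Assumption~\ref{a_smooth}.

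\begin{thebibliography}{BGLM26}

\bibitem[AG90]{AG90} E.~L. Allgower and K.~Georg. \emph{Numerical Continuation Methods}. Springer, 1990.

\bibitem[AGL08]{AGL08} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.}, 47(2):817--848, 2008.

\bibitem[AGL23a]{AGL23a} M.~Akian, S.~Gaubert, and S.~Liu. An adaptive multi-level max-plus method for deterministic optimal control problems. \emph{IFAC-PapersOnLine}, 56(2), 2023. Preprint arXiv:2304.10342.

\bibitem[AGL23b]{AGL23b} M.~Akian, S.~Gaubert, and S.~Liu. A multi-level fast-marching method for the minimum time problem. arXiv:2303.10705, 2023.

\bibitem[AGLQ26]{AGLQ26} M.~Akian, S.~Gaubert, S.~Liu, and Y.~Qi. Tropical low-rank approximation and application to optimal control of N-body systems. arXiv:2604.18785, 2026.

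\bibitem[BG26]{BG26} P.~Barros and V.~Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

\bibitem[BGLM26]{BGLM26} P.~Barros, V.~Guigues, J.~Liang, and R.~Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

\bibitem[BP84]{BP84} H.~G. Bock and K.~J. Plitt. A multiple shooting algorithm for direct solution of optimal control problems. \emph{IFAC Proceedings Volumes}, 17(2):1603--1608, 1984.

\bibitem[BR24]{BR24} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024. arXiv:1906.01786.

\bibitem[BT09]{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1):183--202, 2009.

\bibitem[CHZ24]{CHZ24} X.~Chen, Y.~Hu, and M.~Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138, 2024.

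\bibitem[FM00]{FM00} W.~H. Fleming and W.~M. McEneaney. A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.}, 38(3):683--710, 2000.

\bibitem[FS06]{FS06} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, second edition, 2006.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GMQ11]{GMQ11} S.~Gaubert, W.~M. McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241, 2011.

\bibitem[McE07]{McE07} W.~M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. \emph{SIAM J. Control Optim.}, 46(4):1239--1276, 2007.

\bibitem[NY83]{NY83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

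\bibitem[Pol63]{Pol63} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.

\bibitem[Roc76]{Roc76} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14(5):877--898, 1976.

\bibitem[RSFH22]{RSFH22} V.~Roulet, S.~Srinivasa, M.~Fazel, and Z.~Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322, 2022.

\bibitem[WAS21]{WAS21} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{Algorithmic Learning Theory}, 2021. arXiv:2010.01374.

\end{thebibliography}
\end{document}
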